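# Uniqueness of nonnegative matrix factorization over rational functions up to the parameter count

Claude

*Autonomous unpublished manuscript*

**Abstract—** In nonnegative matrix factorization over rational functions (R-NMF), $n$ signals sampled at $m$ points are written as mixtures of $r$ rational sources of degree $(d_1,d_2)$. The uniqueness theorem of Hautecoeur, De Lathauwer, Gillis and Glineur requires $n\ge r$ and $m>d_1+rd_2$. We determine the generic uniqueness threshold for every $n\ge2$ and arbitrary sampling points. Let $d_1<d_2$ and $k=\min(n,r)$. Almost every R-NMF is essentially unique if $km>r(d_1+d_2+k)$, has finitely many alternatives in case of equality, and has a continuum of them otherwise. For $d_1\ge d_2$, we show that above the corresponding threshold only the polynomial parts of the sources can be ambiguous. We also extend the deterministic theorem to mixing matrices of any rank at least two.

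**Index Terms—** nonnegative matrix factorization, rational functions, uniqueness, underdetermined blind source separation, secant varieties

## I. Introduction

Nonnegative matrix factorization describes a data matrix as $Y=AX^\top$, where the $r$ columns of $A$ are sources and $X$ contains the mixing weights. In R-NMF, each source is a rational function of degree $(d_1,d_2)$ sampled at $m$ points. The factors can be read as the true sources only if they are unique. This raises the question of how many samples $m$ and observations $n$ are needed.

Debals, Van Barel and De Lathauwer [2] used Löwner matrices to separate rational sources with distinct poles. Hautecoeur, De Lathauwer, Gillis and Glineur [1, Theorem 1] allow shared poles. They prove uniqueness when $A$ and $X$ have rank $r$, $m>d_1+rd_2$, and every group of at least two sources has more than $d_2$ poles that belong to only one of its members. For generic sources on equispaced points, Domanov and De Lathauwer [3, Theorem 6] obtain the better bound $m>r+d_1+d_2$. The last two results need $X$ of rank $r$, and hence $n\ge r$.

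For smaller $n$, one can apply results on block term decompositions [4], which treat the blocks as unstructured low-rank matrices. When $d_1=d_2-1$, the model is invariant under an irreducible group action, so the general bound of [5, Theorem 1.1] also applies. It gives finitely many factorizations for $r\le mn/D-D$, where $D=d_1+d_2+n$. Passing to uniqueness through [6] costs one more source.

After fixing the model in Section II, we prove in Section III that, for all $d_1<d_2$ and $n,r\ge 2$, generic uniqueness holds as soon as
$$m>r+\frac{r(d_1+d_2)}{\min(n,r)},$$
and fails when the inequality is reversed. For $n\le r$ the condition reads $r<mn/D$. For example, ten sources of degree $(15,16)$ require $n\ge10$ and $m\ge176$ in [1]. Generically, they are determined by two observations with $m=166$, or by five observations with $m=73$. Section IV gives a deterministic result whose full-rank case is the theorem of [1]. Section V discusses the limits of these results.

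## II. NMF using rational functions

Fix distinct real points $\tau=(\tau_1,\dots,\tau_m)$ and integers $d_1\ge0$, $d_2\ge1$ and $n,r\ge2$. We write $\delta=d_1+d_2$, and $P_e$ for the polynomials of degree at most $e$.

**Definition 1.** A *factorization* of $Y$ is an expression
$$Y=AX^\top=\sum_{j=1}^r a_jx_j^\top,\qquad a_j=f_j(\tau),\quad f_j=h_j/g_j,$$
where $h_j\in P_{d_1}$, and $g_j\in P_{d_2}$ has no zero in $\tau$. It is an *exact R-NMF* if $X\ge0$ and if $h_j\ge0$ and $g_j>0$ on $[\tau_{\min},\tau_{\max}]$. Two factorizations are *equivalent* if they have the same terms $a_jx_j^\top$ up to order. A factorization is *essentially unique* if every factorization of $Y$ is equivalent to it.

Competing factorizations need not be nonnegative, and in Section III they may be complex. This only strengthens the uniqueness statements.

**Definition 2.** A property is *generic* if it holds on a dense Zariski open subset of the parameter space.

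The coefficients of exact R-NMFs form a convex set with nonempty interior. A generic property of complex factorizations therefore holds for Lebesgue almost every exact R-NMF.

## III. Generic uniqueness

### A. Existing tools

We use two classical results. The osculating space of dimension $i$ of the rational normal curve $q\mapsto(1,q,\dots,q^{M-1})$ is spanned by its derivatives of order less than $i$. At $q=\infty$ it is spanned by the last $i$ coordinate vectors.

**(EH)** [7, Theorem 2.3] Consider Schubert varieties in a Grassmannian of $\mathbb C^M$, defined by the osculating flags at distinct points of this curve. Their intersection is empty or has codimension equal to the sum of their codimensions.

**(TL)** [8, Proposition 2.6] Let $V$ be an irreducible closed cone of dimension $e$ that spans $\mathbb C^m$, and let $r\le m-e$. The span of $r$ generic points of $V$ meets $V$ only in the multiples of these points.

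The trisecant lemma (TL) also underlies [3]. Deriving uniqueness from tangent hyperplanes follows Chiantini and Ciliberto [8], and testing them with a Hessian follows [9]. Our Hessian can have a kernel beyond the scalings, so we show only that its kernel does not move the poles. The specialization to powers of linear forms in Lemma 2 is borrowed from [10], and the count in Lemma 3 is in the spirit of [11].

### B. Parametrization

Until Theorem 1, we assume
$$d_1<d_2,\qquad 2\le n\le r,\qquad nM\ge r\delta,\quad\text{where } M=m-r. \tag{1}$$
Then $M\ge\delta$. We speak of the *strict case* when $nM>r\delta$, which implies $M\ge\delta+1$.

Let $\Theta$ be the set of $\theta=(p_j,h_j,x_j)_{j=1}^r$ such that:

- $p_j\in\mathbb C^{d_2}$ has distinct entries, none of them in $\tau$;
- $h_j$ is monic of degree $d_1$ and coprime to $g_j=\prod_i(t-p_{ji})$;
- $x_j\in\mathbb C^n$.

It is Zariski open in $\mathbb C^N$, where $N=r(\delta+n)$. Define $\Phi(\theta)=\sum_j a_jx_j^\top$ and
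$$G_j=\{(w/g_j)(\tau):w\in P_{d_1}\},\qquad T_j=\{(w/g_j^2)(\tau):w\in P_\delta\}.$$
We have $a_j\in G_j\subset T_j$. Since $m>\delta$, these spaces have dimensions $d_1+1$ and $\delta+1$.

By coprimality, $(\dot h,\dot g)\mapsto \dot hg_j-h_j\dot g$ maps $P_{d_1-1}\times P_{d_2-1}$ bijectively onto $P_{\delta-1}$. Together with $h_jg_j$, this spans $P_\delta$. Identifying $a\otimes x$ with $ax^\top$, we obtain
$$S(\theta):=\operatorname{im}d\Phi_\theta=\sum_j\big(T_j\otimes x_j+a_j\otimes\mathbb C^n\big). \tag{2}$$

### C. Position of the tangent spaces

**Definition 3.** Nonzero subspaces $F_1,\dots,F_r$ of an $M$-dimensional space are *well spread* if the following holds for every $J\subset\{1,\dots,r\}$ and $1\le\beta\le\min(|J|,M)$. The variety
$$\Big\{([b_j])_{j\in J}\in\prod_{j\in J}\mathbb P(F_j):\ \dim\operatorname{span}(b_j)_{j\in J}\le\beta\Big\}$$
is empty or has dimension at most
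$$\sum_{j\in J}(\dim F_j-1)-(|J|-\beta)(M-\beta). \tag{3}$$

These varieties are fibres of proper morphisms to a product of Grassmannians. By semicontinuity of fibre dimension, being well spread is a Zariski open condition.

**Lemma 1.** *Nonzero osculating spaces at distinct points of the rational normal curve in $\mathbb C^M$ are well spread.*

*Proof.* Every tuple in Definition 3 lies in some $\beta$-dimensional space $B$. Fix the numbers $\ell_j=\dim(B\cap F_j)\ge1$ and put $w_j=M-\beta-\dim F_j$, so that $w_j+\ell_j\ge0$. The Schubert condition $\dim(B\cap F_j)\ge\ell_j$ has codimension $\ell_j(w_j+\ell_j)\ge w_j+\ell_j$. Given $B$, the point $[b_j]$ has $\ell_j-1$ parameters. By (EH), the pairs consisting of $B$ and the tuple have dimension at most $\beta(M-\beta)-\sum_{j\in J}(w_j+1)$, which equals (3). ∎

The next lemma transfers this property to sampled rational functions. One subspace is left arbitrary, as needed in Lemma 5.

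**Lemma 2.** *Let $K\subset\mathbb C^m$ be a subspace with $2\le\dim K\le M+1$, and let $0\ne v\in K$. For generic sources $2,\dots,r$, the vectors $v,a_2,\dots,a_r$ are independent. Modulo their span, the spaces $K,T_2,\dots,T_r$ have dimensions $\dim K-1,\delta,\dots,\delta$ and are well spread. If $d_1\ge1$, the same holds with $G_j$ and $d_1$ in place of $T_j$ and $\delta$.*

*Proof.* The objects $a_j,G_j,T_j$ are defined for all monic $h_j,g_j$ of degrees $d_1,d_2$ with $g_j$ nonzero on $\tau$, coprime or not. The conclusion is an open condition on this irreducible set, so one example suffices.

Take $h_j=(t-c_j)^{d_1}$ and $g_j=(t-c_j)^{d_2}$, and let
$$\gamma(c)=\big((\tau_i-c)^{d_1-d_2}\big)_{i=1}^m .$$
Then $a_j=\gamma(c_j)$. Since $d_1<d_2$, the spaces $G_j$ and $T_j$ are spanned by the derivatives of $\gamma$ at $c_j$ of order at most $d_1$ and $\delta$, respectively.

The coordinates of $\gamma$ have distinct poles and are therefore linearly independent. The same is true in any quotient of $\mathbb C^m$, so the corresponding Wronskians are not identically zero. We can thus choose $c\notin\tau$ such that the vectors $u_i=\gamma^{(i)}(c)/i!$ have the following property: for each $L\in\{0,\mathbb Cv,K\}$, the vectors $u_0,\dots,u_{m-\dim L-1}$ form a basis of a complement of $L$.

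Define $D_\varepsilon u_i=\varepsilon^{-i}u_i$ for $0\le i<m$. As $\varepsilon\to0$,
$$D_\varepsilon\gamma(c+\varepsilon q)\longrightarrow\sum_{i<m}q^iu_i$$
locally uniformly in $q$, and hence with all derivatives. Each $L$ is a graph over the span of the last $\dim L$ basis vectors, so $D_\varepsilon L$ tends to that span.

Take $c_j=c+\varepsilon q_j$ with distinct $q_j$. After applying $D_\varepsilon$, the whole configuration tends to points and osculating spaces of the rational normal curve at $\infty,q_2,\dots,q_r$. By openness, it is enough to check the conclusion in this limit.

Identify the dual of $\mathbb C^m$ with the binary forms of degree $m-1$. The osculating space of dimension $i$ at a point is the annihilator of the forms vanishing there to order at least $i$. The $r$ points are independent. The dual of the quotient by their span consists of the forms vanishing at all of them. Dividing by the $r$ linear factors identifies it with the forms of degree $M-1$, and lowers each vanishing order by one. For $i\le M$, an osculating space of dimension $i+1$ at one of the $r$ points thus maps onto an osculating space of dimension $i$ in $\mathbb C^M$. Lemma 1 concludes. ∎

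**Lemma 3.** *Let $F_1,\dots,F_r\subset\mathbb C^M$ be well spread, let $\rho\in\{0,1\}$, and suppose that*
$$\sum_j\dim F_j\le(n-\rho)(M-\rho).$$
*For generic $x_1,\dots,x_r\in\mathbb C^n$, all $b_j\in F_j$ with $\operatorname{rank}\sum_jb_jx_j^\top\le\rho$ satisfy $\dim\operatorname{span}(b_1,\dots,b_r)\le\rho$.*

*Proof.* Fix the set $J$ of indices with $b_j\neq0$ and the rank $\beta>\rho$ of $B=(b_j)_{j\in J}$. Let $W$ be the set of such pairs $(B,X_J)$ for which $X_J=(x_j)_{j\in J}$ has maximal rank and $\operatorname{rank}BX_J^\top\le\rho$. Suppose that $W$ is nonempty.

Sylvester's inequality gives $\rho\ge\beta+\operatorname{rank}X_J-|J|$. As $\beta>\rho$, the rank of $X_J$ is not $|J|$. It is therefore $n$, and $|J|-\beta\ge n-\rho$. By (3), the matrices $B$ form a set of dimension at most
$$\sum_j\dim F_j-(n-\rho)(M-\beta)\le(n-\rho)(\beta-\rho).$$

For fixed $B$, the linear map $X_J\mapsto BX_J^\top$ is onto a space of $\beta\times n$ matrices. In that space, the matrices of rank at most $\rho$ have codimension $(n-\rho)(\beta-\rho)$. Hence $\dim W\le n|J|$. Since $B$ can be rescaled, the nonempty fibres of $(B,X_J)\mapsto X_J$ have positive dimension. A generic $X_J$ is thus outside the image. ∎

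From now on, a bar denotes the image in $\mathbb C^m/\operatorname{span}(a_1,\dots,a_r)$.

**Lemma 4.** *For generic $\theta$:*

*(a) $A$ has rank $r$, the sum $\sum_j\bar T_j\otimes x_j$ is direct, and $d\Phi_\theta$ is injective.*

*In the strict case, moreover:*

*(b) every rank-one matrix in $\sum_j\bar G_j\otimes x_j$ lies in one summand;*

*(c) every sampled function of degree at most $(d_1,d_2)$ in the column space of $A$ is a multiple of some $a_j$.*

*Proof.* The properties are constructible, so the sources and then $X$ may be chosen generically in succession.

(a) Apply Lemma 2 with $(v,K)=(a_1,T_1)$, and then Lemma 3 with $\rho=0$. The sum is direct of dimension $r\delta$. By (2), $\dim S(\theta)=rn+r\delta=N$.

(b) The sum is zero if $d_1=0$. Otherwise, the $\bar G_j$ are well spread of dimension $d_1$, by Lemma 2 with $(v,K)=(a_1,G_1)$. From $n\ge2$, $M\ge\delta+1$ and $\delta\ge2d_1+1$ we get
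$$(n-1)(M-1)\ge\frac{nM\delta}{2(\delta+1)}>\frac{r\delta^2}{2(\delta+1)}>\frac{r(\delta-1)}2\ge rd_1 .$$
By Lemma 3 with $\rho=1$, the vectors $b_j$ of a rank-one sum $\sum_j b_jx_j^\top$ lie on one line. For $|J|=2$ and $\beta=1$, the bound (3) equals $2d_1-1-M<0$. Thus $\bar G_i\cap\bar G_j=0$ for $i\neq j$, and only one $b_j$ is nonzero.

(c) The closure of the set of sampled functions is an irreducible cone of dimension $\delta+1\le m-r$. It contains the curve $\gamma$, so it spans $\mathbb C^m$. Apply (TL). ∎

### D. Tangent hyperplanes and poles

In this subsection we assume the strict case. Let $\mathcal N$ be the set of pairs $(\theta,\varphi)$ such that $d\Phi_\theta$ is injective and $\varphi$ is a linear form on $\mathbb C^{m\times n}$ vanishing on $S(\theta)$. It is a vector bundle over a dense open subset of $\Theta$. It is therefore smooth and irreducible, and it is defined over $\mathbb R$.

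In the next lemma and its proof, $p,h,g,a,x,T$ without a source index refer to source 1, and $d=d_2$.

**Lemma 5.** *There is a real point $(\theta,\varphi)\in\mathcal N$ at which*
$$\sigma_i:=\varphi\Big(\frac{\partial^2a}{\partial p_i^2}\,x^\top\Big)>0\qquad\text{for } i=1,\dots,d.$$

*Proof.* We let $p_i$ approach $\tau_i$ from the side that makes $\sigma_i$ positive.

*The limit configuration.* Let $g_0=\prod_{i\le d}(t-\tau_i)$, and let $e_i$ be the coordinate vectors of $\mathbb C^m$. For a function $f$, let $f^\circ$ be the vector with entries $0$ for $l\le d$ and $f(\tau_l)$ for $l>d$. Put
$$T_0=\operatorname{span}(e_1,\dots,e_d)\oplus\{(w/g_0)^\circ:w\in P_{d_1}\},\qquad y_i=\Big(\frac1{(t-\tau_i)g_0}\Big)^\circ .$$
As $m-d\ge d_1+2$, we have $\dim T_0=\delta+1$. Also $y_i\notin T_0$, because the nonzero polynomial $(t-\tau_i)w-1$ has at most $d_1+1$ zeros.

For each $i\le d$, apply Lemma 2 with $v=e_1$ and $K=T_0+\mathbb Cy_i$, and then Lemma 3 with $\rho=0$. This is allowed because $\delta+2\le M+1$ and $r\delta+1\le nM$. Real points are Zariski dense. We can therefore fix real parameters for sources $2,\dots,r$ and real $x_1,\dots,x_r$ that work for all $i$. Let
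$$S_0=T_0\otimes x+e_1\otimes\mathbb C^n+\sum_{j\ge2}\big(T_j\otimes x_j+a_j\otimes\mathbb C^n\big).$$
Then $\dim(S_0+\mathbb Cy_ix^\top)=N+1$, while $\dim S_0\le N$. So $\dim S_0=N$, and there is a real form $\varphi_0$ vanishing on $S_0$ with $\eta_i:=\varphi_0(y_ix^\top)\neq0$ for all $i$.

*Approaching the limit.* Fix $h=(t-\tau_{\min}+1)^{d_1}$. For small $\varepsilon>0$, define $\theta_\varepsilon\in\Theta$ by
$$p_1=\tau_1+\eta_1\varepsilon^2,\qquad p_i=\tau_i+\eta_i\varepsilon\quad(2\le i\le d).$$
The first entry of $a$ has order $\varepsilon^{-2}$ and the others are $O(\varepsilon^{-1})$, so $\mathbb Ca\to\mathbb Ce_1$.

Let $L_i\in P_{d-1}$ be the Lagrange polynomials of $\tau_1,\dots,\tau_d$. The vectors $g(\tau_i)^2(L_i/g^2)(\tau)$ lie in $T$ and tend to $e_i$. For $w\in P_{d_1}$, the vectors $(g_0w/g^2)(\tau)$ lie in $T$ and tend to $(w/g_0)^\circ$.

Thus $S(\theta_\varepsilon)$, whose dimension is at most $N$, contains vectors tending to a basis of $S_0$. For small $\varepsilon$ it has dimension $N$, and it tends to $S_0$. Hence there are real forms $\varphi_\varepsilon\to\varphi_0$ with $(\theta_\varepsilon,\varphi_\varepsilon)\in\mathcal N$.

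*The signs.* Let $\hat g_i=g/(t-p_i)$ and $\kappa_i=h(p_i)\hat g_i(p_i)/g_0(p_i)$. The polynomial $h\hat g_i-\kappa_ig_0$ belongs to $P_\delta$ and vanishes at $p_i$. Therefore
$$\frac{\partial^2a}{\partial p_i^2}=\frac{2h\hat g_i}{(t-p_i)g^2}(\tau)\equiv2\kappa_i\,\frac{g_0}{(t-p_i)g^2}(\tau)\pmod T.$$
The vector multiplying $2\kappa_i$ has its first $d$ entries equal to zero, and it tends to $y_i$. Moreover,
$$(p_i-\tau_i)\kappa_i=h(p_i)\prod_{l\le d,\ l\ne i}\frac{p_i-p_l}{p_i-\tau_l}\longrightarrow h(\tau_i)>0 .$$
It follows that $(p_i-\tau_i)\sigma_i\to2h(\tau_i)\eta_i$. Since $p_i-\tau_i$ has the sign of $\eta_i$, all $\sigma_i$ are positive for small $\varepsilon$. ∎

**Lemma 6.** *There is a dense Zariski open set $U\subset\Theta$ such that, whenever $\theta,\theta'\in U$ and $S(\theta)=S(\theta')$,*
$$a'_lx_l'^\top\in\sum_j\big(G_j\otimes x_j+a_j\otimes\mathbb C^n\big)\qquad\text{for all } l. \tag{4}$$

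*Proof.* For $(\theta,\varphi)\in\mathcal N$, let $H$ be the Hessian of $\varphi\circ\Phi$ at $\theta$. It is block diagonal, with one block per source.

We first show that, generically, no vector in $\ker H$ moves a pole. Consider source 1, with the notation of Lemma 5. The vector $a$ is linear in $h$. Its mixed second derivatives are samples of $\dot h/((t-p_i)g)$ and of $h/((t-p_i)(t-p_l)g)$ with $i\ne l$, and these lie in $T$. The quadratic form of the first block is therefore
$$(\dot p,\dot h,\dot x)\longmapsto\sum_i\sigma_i\dot p_i^2+2\varphi(\dot a\dot x^\top),$$
where $\dot a$ is the derivative of $a$ in the direction $(\dot p,\dot h)$.

Pairing a kernel vector $(\dot p,\dot h,\dot x)$ with $(0,0,\dot x)$ gives $\varphi(\dot a\dot x^\top)=0$. Pairing it with itself then gives $\sum_i\sigma_i\dot p_i^2=0$. At real points of $\mathcal N$ near the point of Lemma 5, every real kernel vector thus has $\dot p=0$. The same holds for complex kernel vectors, because $H$ is real.

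These real points are Zariski dense in the smooth irreducible variety $\mathcal N$. The property is constructible, so it is generic. By symmetry it holds generically for all sources, which gives
$$d\Phi_\theta(\ker H)\subset\sum_j\big(G_j\otimes x_j+a_j\otimes\mathbb C^n\big). \tag{5}$$

Next we recall the classical biduality argument showing that the left side of (5) depends only on $\varphi$. Let $\mathcal D$ be the closure of the image of $\pi:(\theta,\varphi)\mapsto\varphi$. By generic smoothness, there is a dense open set $\mathcal N^\circ\subset\mathcal N$ on which (5) holds, $\varphi$ is a smooth point of $\mathcal D$, and $d\pi$ maps onto the tangent space $T_\varphi\mathcal D$.

The tangent space of $\mathcal N$ is given by $H\dot\theta+\dot\varphi\circ d\Phi_\theta=0$. Since $H$ is symmetric, this equation can be solved for $\dot\theta$ exactly when $\dot\varphi$ vanishes on $d\Phi_\theta(\ker H)$. Hence
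$$d\Phi_\theta(\ker H)=(T_\varphi\mathcal D)^\perp\qquad\text{on }\mathcal N^\circ. \tag{6}$$

Let $U$ be the projection of $\mathcal N^\circ$ to $\Theta$. It is open, because $\mathcal N$ is a vector bundle. Suppose that $\theta,\theta'\in U$ and $S(\theta)=S(\theta')$. The fibres of $\mathcal N^\circ$ over these two points are nonempty Zariski open subsets of the same vector space, so they share some $\varphi$.

Rescaling $x'_l$ does not change $S(\theta')$. This direction therefore lies in the kernel of the Hessian at $(\theta',\varphi)$, and $d\Phi_{\theta'}$ maps it to $a'_lx_l'^\top$. Applying (6) at both points and then (5) gives (4). ∎

### E. The threshold

We now drop the standing assumption (1).

**Theorem 1.** *Let $0\le d_1<d_2$, $n,r\ge2$ and $k=\min(n,r)$. Let $\tau$ be any $m>d_1+d_2$ distinct real points.*

*(i) If $km>r(d_1+d_2+k)$, a generic factorization is essentially unique. In particular, almost every exact R-NMF is essentially unique.*

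*(ii) If $km=r(d_1+d_2+k)$, the matrix given by a generic factorization has finitely many inequivalent factorizations.*

*(iii) If $km<r(d_1+d_2+k)$, the matrix given by almost every exact R-NMF has a continuum of inequivalent exact R-NMFs.*

*Proof.* We first prove (i) and (ii) for $n\le r$. Then (1) holds, and (i) is the strict case.

Let $Z$ be the closure of the set of all possible terms $f(\tau)x^\top$. Both $\Theta$ and the coefficient space of Definition 1 map dominantly to $Z^r$, so genericity can be checked in $\Theta$. Let $\Sigma$ be the closure of $\Phi(\Theta)$. By Lemma 4(a), $\dim Z^r=\dim\Sigma=N$. The summation map $Z^r\to\Sigma$ is thus generically finite, which proves (ii).

For (i), shrink the set $U$ of Lemma 6 so that, on $U$, Lemma 4 holds and any two columns of $X$ are independent. The points of $Z^r$ that do not come from $U$ lie in a closed set of dimension less than $N$. Their sums lie in a proper closed subset of $\Sigma$. Hence, for generic $\theta\in U$, the matrix $Y=\Phi(\theta)$ is a smooth point of $\Sigma$, and every factorization of $Y$ has the same terms as some $\theta'\in U$.

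Both $S(\theta)$ and $S(\theta')$ are $N$-dimensional subspaces of the tangent space $T_Y\Sigma$, so they coincide. Reducing (4) modulo the column space of $A$ gives
$$\bar a'_lx_l'^\top\in\sum_j\bar G_j\otimes x_j .$$
By Lemma 4(b), each nonzero $\bar a'_lx_l'^\top$ lies in a single summand. No two of them lie in the same summand, since no two $x'_l$ are proportional. They add up to $\bar Y=0$, and the sum is direct by Lemma 4(a). Therefore all $\bar a'_l$ vanish.

By Lemma 4(c), every $a'_l$ is a multiple of some $a_j$. Since $A$ and $A'$ have rank $r$, they agree up to permutation and scaling, and then $Y$ determines $X$. This proves (i) for $n\le r$.

If $n>r$, apply the case $n=r$ to the first $r$ columns of $Y$, which generically have rank $r$. Up to permutation and scaling, this leaves one possible $A'$ in case (i), and finitely many in case (ii). Each has rank $r$ and determines $X'$.

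For (iii), consider the exact R-NMFs in which $X>0$ and each pair $h_j,g_j$ is coprime, of exact degrees $d_1,d_2$, and positive on the interval. Almost every exact R-NMF is of this kind. After normalizing $h_j(\tau_1)=g_j(\tau_1)=1$, they form an open set $\Omega\subset\mathbb R^N$, with $N=r(\delta+n)$. As $m>\delta$, the samples determine each source, so an equivalence class has at most $r!$ points in $\Omega$.

The $m\times n$ matrices of rank at most $r$ have dimension $mn$ if $\min(m,n)\le r$, and $r(m+n-r)$ otherwise. Under the hypothesis of (iii), this is less than $N$ in every case. Near a generic point of $\Omega$, the map to $Y$ thus has constant rank less than $N$. Its fibre through that point is locally a manifold of positive dimension. ∎

When $d_1\ge d_2$, the sources have polynomial parts. Above the corresponding threshold, these are the only source of ambiguity.

**Corollary 1.** *Let $d_1\ge d_2$, $q=d_1-d_2+1$ and $k=\min(n,r)$, and suppose that*
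$$k(m-q)>r(2d_2-1+k).$$
*For a generic factorization, the factorizations of $Y$ are, up to equivalence, exactly those with the same $X$ and with sources $f_j+v_j$, where $v_j\in P_{q-1}$ and $\sum_jv_jx_j=0$. In particular, $X$, the poles and the principal parts of the sources are unique up to permutation and scaling.*

*Proof.* Let $If\in P_{q-1}$ interpolate $f$ at $\tau_1,\dots,\tau_q$, and put
$$\Lambda f=\frac{f-If}{\prod_{i\le q}(t-\tau_i)} .$$
The values of $\Lambda f$ at the other $m-q$ points depend linearly on $f(\tau)$. Moreover, $\Lambda(h/g)=\tilde h/g$ with $\tilde h\in P_{d_2-1}$. When $\deg g=d_2$, the linear map $h\mapsto\tilde h$ has kernel $gP_{q-1}$, so it is onto. Thus $\Lambda$ turns a generic factorization into a generic factorization of degree $(d_2-1,d_2)$ on $m-q$ points.

By Theorem 1(i), after permutation and scaling, every competitor has $X'=X$ and $\Lambda f'_j=\Lambda f_j$ at these points. Since $m-q>2d_2-1$, the equality holds identically. Hence $v_j=f'_j-f_j\in P_{q-1}$. The polynomial vector $\sum_jv_jx_j$ vanishes at $m\ge q$ points, so it is zero. Conversely, any such $v_j$ preserve $Y$ and the degree bounds. ∎

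## IV. Deterministic uniqueness

We now give a condition that can be checked on a given real factorization. For a set $J$ of at least two sources and a point $p\in\mathbb C$, take the difference between the largest and the second largest pole order at $p$ among the $f_j$, $j\in J$. A tie gives zero. Let $u(J)$ be the sum of these differences over all $p$. This is the number of *unique poles* of [1].

A combination of these sources with nonzero weights has at least $u(J)$ poles counted with multiplicity, since a strictly largest order cannot cancel (see [1, Lemma 2]). We write $\omega(\cdot)$ for the number of nonzero entries of a vector.

**Lemma 7** (Kruskal's permutation lemma [12], [13]). *Let $X,X'\in\mathbb R^{n\times r}$, with any two columns of $X$ independent. Suppose that $\omega(X^\top w)\le\omega(X'^\top w)$ whenever $\omega(X'^\top w)\le r-\operatorname{rank}X'+1$. Then $X'$ equals $X$ up to permutation and nonzero scaling of the columns.*

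**Theorem 2.** *Consider a factorization in which every source has $d_2$ poles counted with multiplicity, any two columns of $X$ are independent, and $\operatorname{rank}X=k$. Suppose that $m>d_1+(2r-k)d_2$ and*
$$u(J)>\min(|J|-1,\ r-k+1)\,d_2\qquad\text{whenever } |J|\ge2 .$$
*Then $X$ is unique up to permutation and scaling. The factorization is essentially unique in each of the following cases:*

*(a) $k=r$;*

*(b) $d_1<d_2$ and, for some integer $\ell\le r/2$, no point is a pole of more than $\ell$ sources and any $2\ell$ columns of $X$ are independent.*

*Proof.* Over the product of the denominators, a sum of at most $2r-k+1$ functions of degree at most $(d_1,d_2)$ has a numerator of degree less than $m$. If such a sum vanishes on $\tau$, it vanishes identically. The condition on $u(J)$ makes the $f_j$ independent, so $A$ has rank $r$. Every competitor $A'X'^\top$ therefore has $\operatorname{rank}X'\ge k$.

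Let $s=\omega(X'^\top w)\le r-k+1$, and let $J$ be the support of $X^\top w$. The two expressions for $Yw$ give the identity
$$\sum_j(x_j^\top w)f_j=\sum_j(x_j'^\top w)f'_j .$$
If $s=0$, then $J$ is empty. If $|J|>s\ge1$, the left side has at least $u(J)>sd_2$ poles, while the right side has at most $sd_2$. Thus $|J|\le s$. By Lemma 7, we may assume $X'=X$. Case (a) follows.

For (b), choose $k$ independent columns of $X$ and vectors $w_1,\dots,w_k$ dual to them. Each $X^\top w_i$ has at most $r-k+1$ nonzero entries, so the identity above applies to each $w_i$. This gives $\sum_j(f_j-f'_j)x_j=0$.

Suppose that some $f_j$ and $f'_j$ have different principal parts at a point $p$. Let $e$ be the highest order at which a difference occurs for some source. The vectors $c,c'\in\mathbb C^r$ of coefficients of $(t-p)^{-e}$ satisfy $X(c-c')=0$. Hence $\omega(c-c')>2\ell$, and so $\omega(c')>\ell$.

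For each $1\le o\le e$, more of the $f'_j$ than of the $f_j$ therefore have a pole of order at least $o$ at $p$. For $o>e$, the two counts agree. So the total multiplicity of the poles of the $f'_j$ is strictly larger wherever principal parts differ, and it is the same elsewhere. In total it exceeds $rd_2$, which is impossible.

Thus $f'_j$ and $f_j$ have the same principal parts. Both have $d_2>d_1$ poles, so both vanish at infinity, and $f'_j=f_j$. ∎

For $k=r$, the hypotheses become $m>d_1+rd_2$ and $u(J)>d_2$, which is [1, Theorem 1].

## V. Discussion

For $n\ge r$, Theorem 1(i) gives the bound of [3]. Its new content is the whole range $2\le n<r$. In that range the assumption $d_1<d_2$ is necessary. If $d_1\ge d_2$, one can add small constants $v_j$ with $\sum_jv_jx_j=0$ to positive sources without changing $Y$, whatever the number of samples.

The inequality in Theorem 1(i) must be strict in general. For $(d_1,d_2)=(1,2)$, $n=r=2$ and $m=5$, the closure of the set of sampled functions is the cone over the secant variety of a rational normal quartic. This is a cubic hypersurface, and the projective line through two generic sources meets it in a third. In case (ii), we do not determine when nonnegativity removes the finitely many alternatives. We also do not claim that the sample bound of Theorem 2 is optimal.

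## VI. Conclusion

A mixing matrix of full column rank is not needed for the uniqueness of R-NMF. For strictly proper sources and any $n\ge2$, the generic threshold is the one given by counting parameters, on every sampling grid. For the remaining degrees, $X$ and the strictly proper parts of the sources are still identified. Algorithms that recover the sources near the threshold, and their sensitivity to noise, remain to be studied.
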